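\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Ret}{\mathcal R}
\newcommand{\LMO}{\mathrm{LMO}}
\newcommand{\dist}{\operatorname{dist}}

\title{Last-iterate convergence of manifold constrained steepest descent:\\ the exact step-size condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manifold constrained steepest descent (MCSD) follows a linear minimization oracle with prescribed step lengths $\alpha_t$. Yang and Lai bounded the gradient at its best iterate by $O(\log T/\sqrt T)$. We determine when the gradient at the \emph{last} iterate tends to zero. For nonincreasing, vanishing, nonsummable steps, this happens for all norms, all compact manifolds, and all objectives whose Hessian has modulus of continuity $\omega$, if and only if $\sum_t\alpha_t^2\omega(\alpha_t)<\infty$. For the usual steps $\eta/\sqrt{t+1}$, the exact requirement is therefore a Dini continuous Hessian. Under it, the bound becomes $O(1/\sqrt T)$, also on noncompact manifolds with uniform constants, and holds at all iterations outside a set of density zero. On compact semialgebraic problems, harmonic steps give $o(1/\sqrt T)$ at the last iterate and $O(1/T)$ at the best iterate in every norm. The iterates then converge for ellipsoidal norms, but not for all norms. On closed sets, bounded runs retain Bouligand stationarity without a line search in the smooth branch.
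\end{abstract}

\section{Introduction}

\noindent Given a nonempty closed subset $C$ of a Euclidean space $\E$ and a smooth function $f:\E\to\R$, the problem of interest is
\begin{equation}\label{eq:problem}
\min_{x\in C}f(x).
\end{equation}
We are mainly concerned with the case where $C$ is an embedded manifold $\M$, such as the Stiefel manifold. We also treat sets that are smooth only in places, such as the spectral-norm sphere.

Following Muon \cite{Muon}, several methods for \eqref{eq:problem} take their directions from the linear minimization oracle (LMO) of a chosen norm. Some solve an LMO problem on the tangent space \cite{Li26,SMR26}. The methods MCSD and MCSD-TP of Yang and Lai \cite{YL26} apply the ambient LMO to the Riemannian gradient $g(x_t)$, move by a prescribed length $\alpha_t$, and return to $\M$. With $L$ a smoothness constant in the LMO norm, \cite[Theorem~4.4]{YL26} states that
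\begin{equation}\label{eq:old}
\sum_{t<T}\alpha_t\|g(x_t)\|_*\le f(x_0)-f(x_T)+\frac L2\sum_{t<T}\alpha_t^2 .
\end{equation}
For $\alpha_t=\eta/\sqrt{t+1}$, it follows that $\min_{t<T}\|g(x_t)\|_*=O(\log T/\sqrt T)$.

A normalized step does not shrink with the gradient, so it can raise $f$ by an amount of order $\alpha_t^2$. These amounts are not summable for the schedule above. This produces the logarithm, and it leaves open whether the method keeps returning to nonstationary points. For bounded $f$ the logarithm is easily removed by summing over $T/2\le t<T$, but the second issue remains. The classical argument for last-iterate convergence needs $\sum_t\alpha_t^2<\infty$ \cite{BT00}. The differential-inclusion approach \cite{BHS05,DDKL20} needs the critical values to have empty interior, and it gives no rate. Sard's theorem supplies that property for $C^{\dim\M}$ objectives, but no fixed order of smoothness supplies it in all dimensions \cite{Whi35}. Faster best-iterate rates are known for Euclidean gradient descent under a Lipschitz Hessian \cite{HJ26}, with step lengths that depend on the observed gradients.

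Related results also do not cover prescribed normalized steps. The \L{}ojasiewicz argument for convergence of the iterates \cite{AMA05} uses monotone descent to prove finite length, whereas an infinite MCSD run with nonsummable steps has infinite length. Stratifications have recently been used to control oscillating sequences of the unnormalized subgradient method \cite{LS25,CS26}. On closed sets, the Bouligand-stationarity theorems in \cite{OW25,LaS26} and \cite[Theorem~4.9]{YL26} use a line search at every iteration.

\paragraph{Contributions}
We show that the $\alpha_t^2$ increases of MCSD do not accumulate. If the Hessian has modulus of continuity $\omega$, then for every norm and all nonincreasing steps, \eqref{eq:old} can be strengthened to
\begin{equation}\label{eq:new}
\sum_{t<T}\alpha_t\bigl[\|g(x_t)\|_*-L\alpha_t\bigr]_+\le f(x_0)-f(x_T)+L\alpha_0^2+O\Bigl(\sum_{t<T}\alpha_t^2\omega(\alpha_t)\Bigr).
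\end{equation}
Hence $g(x_t)\to0$ whenever $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2\omega(\alpha_t)<\infty$. For the algorithm and schedule of \cite{YL26} and a Dini modulus, we obtain last-iterate convergence and the rate $O(1/\sqrt T)$ at almost all iterations (Theorem~\ref{thm:main}). This uses more smoothness than \eqref{eq:old}, and necessarily so. The summability condition is exact for every $\omega$, even on compact manifolds (Theorem~\ref{thm:necessary}). Under the hypotheses of \eqref{eq:old} alone, no horizon-free schedule attains the rate $O(\sqrt{\log T/T})$ (Proposition~\ref{prop:log}). For steps $t^{-p}$ and a Lipschitz Hessian, the threshold is $p>1/3$, and bounds on all higher derivatives do not lower it (Proposition~\ref{prop:helix}). For semialgebraic problems with only a Lipschitz gradient, we prove last-iterate rates in every norm, and convergence of the iterates for ellipsoidal norms (Theorem~\ref{thm:tame}). Finally, we remove the line search from the smooth branch of the closed-set method (Theorem~\ref{thm:closed}).

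The proof of \eqref{eq:new} uses a corrected energy that is insensitive to back-and-forth motion. The underlying symmetry is the one behind the period-two theorem for symmetric threshold networks \cite{GFP85}. Period-two behavior of Euclidean normalized gradient descent near minimizers was analyzed in \cite{ALP22}.

\section{Preliminaries}

We collect here the notation and the facts on manifolds, oracles, and closed sets that are used later.

\paragraph{Notation}
The Euclidean norm is $|\cdot|$, and $\dist$ and the nearest-point projection $P_C$ refer to it. The LMO norm is $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We write $[a]_+=\max\{a,0\}$, and $K$ denotes a constant that may change between occurrences. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Concavity gives $\omega(\lambda\tau)\le\lambda\omega(\tau)$ for $\lambda\ge1$, and $\tau\le K\omega(\tau)$ on bounded intervals. A modulus is \emph{Dini} if $\int_0^1\omega(\tau)\tau^{-1}d\tau<\infty$. We write $f\in C^{2,\omega}$ if $f$ is $C^2$ and $|\nabla^2f(x)-\nabla^2f(y)|\le K\omega(|x-y|)$ on each bounded set.

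\subsection{Manifold optimization}

Manifolds are embedded and have no boundary. For $x\in\M$, let $P_x$ be the orthogonal projector onto $T_x\M$, and let $g(x):=P_x\nabla f(x)$.

\begin{definition}[Ambient return map {\cite{YL26}}]
An \emph{ambient return map on} $A\subset\M$ is a $C^2$ map $(x,u)\mapsto\Ret_x(u)\in\M$, defined on an open neighborhood of $A\times\{0\}$ in $\M\times\E$, with $\Ret_x(0)=x$ and $D\Ret_x(0)=P_x$ for $x\in A$.
\end{definition}

\subsection{Linear minimization oracles}

Let $\LMO(w):=\operatorname{argmin}_{\|s\|\le1}\langle w,s\rangle$, so that $\langle w,s\rangle=-\|w\|_*$ for $s\in\LMO(w)$. By the supporting hyperplane theorem, every $s$ with $\|s\|=1$ belongs to $\LMO(w)$ for some $w\ne0$. The norm is \emph{ellipsoidal} if $\|u\|^2=\langle u,\mathcal Bu\rangle$ with $\mathcal B$ self-adjoint and positive definite. In that case $\LMO(w)=\{-\mathcal B^{-1}w/\|w\|_*\}$ for $w\ne0$.

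\subsection{Variational analysis}

A point $x\in C$ is \emph{Bouligand stationary} (B-stationary) if $\langle\nabla f(x),v\rangle\ge0$ for all $v$ in the Bouligand tangent cone $T_C(x)$. Wherever $C$ locally coincides with a manifold, $g$ denotes the Riemannian gradient on that manifold.

\begin{definition}[Safe region {\cite{YL26}}]\label{def:safe}
A \emph{safe region with return maps} consists of a closed set $\Omega\subset C$ and maps $\Ret_x$, $x\in\Omega$, from neighborhoods of $0$ into $C$, with the following property. Each point of $\Omega$ has an open neighborhood $U$ in which $C$ coincides with a $C^3$ manifold, and the maps $\Ret_x$, $x\in\Omega\cap U$, extend the fibers of an ambient return map of that manifold on $\Omega\cap U$.
\end{definition}

Fix $\bar\tau>0$ and $c_P,\beta_P\in(0,1)$. A \emph{PGD step} from $x\in C$ tries $\tau=\bar\tau,\bar\tau\beta_P,\bar\tau\beta_P^2,\dots$ until a point $x^+\in P_C(x-\tau\nabla f(x))$ satisfies $f(x^+)\le f(x)+c_P\langle\nabla f(x),x^+-x\rangle$. The next statement combines Proposition~4.6(iv) of \cite{YL26} with Lemma~4.8 there, applied with an empty safe region. The latter rests on \cite{OW25}.

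\begin{lemma}[{\cite{YL26}}]\label{lem:cited}
Let $f$ be $C^1$, let $\Omega$ be a safe region, and let $\bar x\in C$ not be B-stationary. There are $\epsilon>0$ and a ball $U$ centered at $\bar x$ such that $\|g\|_*\ge\epsilon$ on $\Omega\cap U$, and the PGD step from any non-B-stationary $x\in C\cap U$ terminates with $f(x^+)\le f(x)-\epsilon$.
\end{lemma}

\section{Algorithms}

Both methods below take a step sequence $(\alpha_t)$ that is fixed in advance. They stop only at stationary points, so a \emph{run} always means an infinite sequence of iterates.

\subsection{Manifold constrained steepest descent}

Given an ambient return map on $\M$ and a point $x_0\in\M$, the method stops if $g(x_t)=0$, and otherwise sets
\begin{equation}\label{eq:mcsd}
s_t\in\LMO(g(x_t)),\qquad x_{t+1}=\Ret_{x_t}(\alpha_ts_t).
\end{equation}
The choice $\Ret_x(u)=P_\M(x+u)$ gives MCSD, including its spectral-norm instance SPEL on the Stiefel manifold. The choice $\Ret_x(u)=\operatorname{Retr}_x(P_xu)$, for a $C^2$ retraction, gives MCSD-TP \cite[Algorithms~1 and~2]{YL26}. We analyze \eqref{eq:mcsd} without modification and abbreviate
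\[
f_t:=f(x_t),\qquad \gamma_t:=\|g(x_t)\|_*.
\]

\subsection{A hybrid method with prescribed smooth steps}

Algorithm~\ref{alg:hybrid} differs from MCSD--PGD \cite[Algorithm~3]{YL26} in two ways. Its smooth branch is \eqref{eq:mcsd}, which neither backtracks nor evaluates $f$. Its fallback never outputs a point worse than its previous output.

\begin{algorithm}[ht]
\caption{MCSD--PGD with prescribed smooth steps}\label{alg:hybrid}
\begin{algorithmic}[1]
\REQUIRE $x_0\in C$, a norm, a safe region with return maps, and steps $(\alpha_t)$. Set $z=x_0$.
\FOR{$t=0,1,2,\ldots$}
\STATE Stop if $x_t$ is B-stationary. If $x_t\in\Omega$, pick $s_t\in\LMO(g(x_t))$.
\IF{$x_t\in\Omega$ and $\Ret_{x_t}(\alpha_ts_t)$ is defined}
\STATE $x_{t+1}=\Ret_{x_t}(\alpha_ts_t)$.
\ELSE
\STATE Compute a PGD step $x_t^+$ from $x_t$. If $f(x_t^+)\le f(z)$, set $z=x_t^+$.
\STATE $x_{t+1}=z$.
\ENDIF
\ENDFOR
\end{algorithmic}
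\end{algorithm}

\section{Convergence analysis}

We first prove \eqref{eq:new} and its consequences on manifolds. We then turn to semialgebraic problems and to closed sets.

\subsection{MCSD and MCSD-TP on embedded manifolds}

\begin{assumption}[Two-point return-map model]\label{ass:model}
There are $r,L,H>0$ and a modulus $\omega$ such that, for all $x\in\M$ and $\|u\|\le r$, the point $y=\Ret_x(u)$ is defined and
\begin{align}
f(y)-f(x)&\le\langle g(x),u\rangle+\tfrac L2\|u\|^2,\label{eq:m1}\\
\|g(y)-g(x)\|_*&\le L\|u\|,\label{eq:m2}\\
f(y)-f(x)&\le\tfrac12\langle g(x)+g(y),u\rangle+H\|u\|^2\bigl(\omega(\|u\|)+\|g(x)\|_*\bigr).\label{eq:m3}
\end{align}
\end{assumption}

Inequality \eqref{eq:m1} is \cite[Assumption~4.1]{YL26}, with the remainder written in the LMO norm. Inequality \eqref{eq:m3} is a trapezoidal rule, whose last term accounts for the curvature of $\M$ and of the return map. It requires additional regularity of $f$, but $C^3$ manifolds and $C^2$ return maps remain sufficient.

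\begin{proposition}[Criteria for the model]\label{prop:model}
\textup{(i)} Let $\M$ be $C^3$, let $\Ret$ be an ambient return map on a compact set $A\subset\M$, and let $\nabla f$ be locally Lipschitz. Then \eqref{eq:m1}, \eqref{eq:m2}, and
\begin{equation}\label{eq:m4}
|\Ret_x(u)-x-P_xu|\le K|u|^2
\end{equation}
hold for $x\in A$ and small $u$, with uniform constants. If $f\in C^{2,\omega}$, so does \eqref{eq:m3}.

\textup{(ii)} Assumption~\ref{ass:model} holds for $\M=\E$ and $\Ret_x(u)=x+u$ if $\nabla^2f$ is bounded and satisfies $|\nabla^2f(x)-\nabla^2f(y)|\le K\omega(|x-y|)$ on all of $\E$.
\end{proposition}

\begin{proof}
(i) The map $x\mapsto P_x$ is $C^2$ on $\M$. Near $A$, it agrees with a compactly supported $C^2$ map $\widetilde P$ on $\E$. Thus $G:=\widetilde P\,\nabla f$ is Lipschitz and agrees with $g$ on $\M$ near $A$. Put $c(\tau):=\Ret_x(\tau u)$ for $\tau\in[0,1]$. By compactness, $|c''|\le K|u|^2$ for $x\in A$ and small $u$. Since $c'(0)=P_xu$, we obtain \eqref{eq:m4}, the bound $|c(\tau)-x|\le K|u|$, and hence \eqref{eq:m2}. We also obtain
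\[
c'(\tau)=P_{c(\tau)}u+O(|u|^2),\qquad c(\tau)=(1-\tau)x+\tau y+O(|u|^2).
\]
Both $c'(\tau)$ and $g(c(\tau))$ are tangent to $\M$ at $c(\tau)$. Therefore
\begin{equation}\label{eq:integral}
f(y)-f(x)=\int_0^1\langle g(c),c'\rangle\,d\tau=\int_0^1\langle g(c),u\rangle\,d\tau+O\bigl(|u|^2(|g(x)|+|u|)\bigr).
\end{equation}
As $g$ is bounded on $A$ and $g(c)=g(x)+O(|u|)$, this gives \eqref{eq:m1}. If $f\in C^{2,\omega}$, then $DG$ has modulus $K\omega$. Expanding $G$ at $x$ and using $|u|\le K\omega(|u|)$ yields
\[
g(c(\tau))=(1-\tau)g(x)+\tau g(y)+O\bigl(|u|\,\omega(|u|)\bigr).
\]
Substitution in \eqref{eq:integral} and equivalence of norms prove \eqref{eq:m3}.

(ii) Here $c(\tau)=x+\tau u$, so \eqref{eq:integral} holds without its error term. The same expansions apply with $G=\nabla f$.
\end{proof}

When the gradient is small, the leading part of the change in $f$ is at most $\frac{\alpha_t}2(\gamma_{t+1}-\gamma_t)$. The following correction of $f$ absorbs this difference.

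\begin{lemma}[Corrected energy]\label{lem:energy}
Let Assumption~\ref{ass:model} hold, and let $r\ge\alpha_0\ge\alpha_1\ge\dots>0$. Along \eqref{eq:mcsd}, define
\[
E_t:=f_t+\frac{\alpha_t}2\,[2L\alpha_t-\gamma_t]_+,\qquad \varepsilon_t:=H\alpha_t^2\bigl(\omega(\alpha_t)+L\alpha_t\bigr).
\]
Then $f_t\le E_t\le f_t+L\alpha_t^2$ and
\[
E_{t+1}\le E_t-\alpha_t[\gamma_t-L\alpha_t]_++\varepsilon_t .
\]
\end{lemma}

\begin{proof}
Let $\Psi(\alpha,\gamma):=\frac\alpha2[2L\alpha-\gamma]_+$. For $\gamma\ge0$, this function takes values in $[0,L\alpha^2]$ and is nondecreasing in $\alpha$. With $\alpha:=\alpha_t$, we therefore have
\[
E_{t+1}-E_t\le f_{t+1}-f_t+D,\qquad D:=\Psi(\alpha,\gamma_{t+1})-\Psi(\alpha,\gamma_t).
\]
By \eqref{eq:m2}, $|\gamma_{t+1}-\gamma_t|\le L\alpha$.

\emph{Case 1: $\gamma_t>L\alpha$.} We have $D\le\frac\alpha2|\gamma_{t+1}-\gamma_t|\le\frac L2\alpha^2$. By \eqref{eq:m1},
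\begin{equation}\label{eq:descent}
f_{t+1}-f_t\le-\alpha_t\gamma_t+\tfrac L2\alpha_t^2 ,
\end{equation}
an inequality that holds at every step. Hence $E_{t+1}-E_t\le-\alpha(\gamma_t-L\alpha)$.

\emph{Case 2: $\gamma_t\le L\alpha$.} Now $\gamma_t$ and $\gamma_{t+1}$ are both at most $2L\alpha$, so $D=\frac\alpha2(\gamma_t-\gamma_{t+1})$. Since $\langle g(x_t),s_t\rangle=-\gamma_t$ and $\langle g(x_{t+1}),s_t\rangle\le\gamma_{t+1}$, inequality \eqref{eq:m3} gives
\[
f_{t+1}-f_t\le\tfrac\alpha2(\gamma_{t+1}-\gamma_t)+\varepsilon_t=-D+\varepsilon_t .\qedhere
\]
\end{proof}

This brings us to the main result. It uses no Sard property, and its bounds involve no dimension beyond the constants of the model.

\begin{theorem}[Last-iterate stationarity of MCSD and MCSD-TP]\label{thm:main}
Let Assumption~\ref{ass:model} hold, let $\Delta_f:=f(x_0)-\inf_\M f<\infty$, and let $r\ge\alpha_0\ge\alpha_1\ge\dots>0$. Every run of \eqref{eq:mcsd} has the following properties.
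\begin{enumerate}
\item[\textup{(i)}] For all $a\le b$,
\begin{equation}\label{eq:main}
f_b+\sum_{t=a}^{b-1}\alpha_t[\gamma_t-L\alpha_t]_+\le f_a+L\alpha_a^2+\sum_{t=a}^{b-1}\varepsilon_t .
\end{equation}
\item[\textup{(ii)}] The values $f(x_t)$ converge and $g(x_t)\to0$, provided that
\begin{equation}\label{eq:steps}
\sum_t\alpha_t=\infty,\qquad\sum_t\alpha_t^2\,\omega(\alpha_t)<\infty .
\end{equation}
\item[\textup{(iii)}] If $\omega$ is Dini and $\alpha_t=\eta/\sqrt{t+1}$, then \eqref{eq:steps} holds and $B:=\Delta_f+L\eta^2+\sum_t\varepsilon_t$ is finite. For every $T\ge1$,
\[
\frac1T\sum_{t<T}\|g(x_t)\|_*\le\frac{B/\eta+2L\eta}{\sqrt T}.
\]
Moreover, $\|g(x_t)\|_*\le2L\eta/\sqrt{t+1}$ for all $t$ outside a set $I$ with $\sum_{t\in I}\frac1{t+1}\le B/(L\eta^2)$. In particular, $I$ has density zero.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Sum the inequality of Lemma~\ref{lem:energy}, and use $E_b\ge f_b$ and $E_a\le f_a+L\alpha_a^2$.

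\emph{Part (ii).} Condition \eqref{eq:steps} gives $\alpha_t\to0$. Since $\alpha_t\le K\omega(\alpha_t)$, it also gives $\sum_t\varepsilon_t<\infty$. Thus
\begin{equation}\label{eq:tail}
\Theta_a:=L\alpha_a^2+\sum_{t\ge a}\varepsilon_t\downarrow0 .
\end{equation}
By \eqref{eq:main}, $\limsup_bf_b\le f_a+\Theta_a$ for every $a$. As $f$ is bounded below, $(f_t)$ converges. Also by \eqref{eq:main}, the series $\sum_t\alpha_t[\gamma_t-L\alpha_t]_+$ converges.

Suppose that $\gamma_a\ge2\epsilon>0$ for infinitely many $a$. Take such an $a$ with $L\alpha_a\le\epsilon/2$, and let $b$ be the first index with $L\sum_{t=a}^{b-1}\alpha_t>\epsilon$. By \eqref{eq:m2}, $\gamma_t\ge\epsilon$ for $a\le t<b$. These indices contribute at least $\epsilon^2/(2L)$ to the series, which is impossible for large $a$.

\emph{Part (iii).} By the integral test, $\sum_{t\ge1}t^{-1}\omega(\eta t^{-1/2})$ converges exactly when $\omega$ is Dini. Part (i) gives $\sum_t\alpha_t[\gamma_t-L\alpha_t]_+\le B$. Consequently,
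\[
\sum_{t<T}\gamma_t\le L\sum_{t<T}\alpha_t+\frac B{\alpha_{T-1}}\le(2L\eta+B/\eta)\sqrt T .
\]
Each index in $I:=\{t:\gamma_t>2L\alpha_t\}$ contributes at least $L\eta^2/(t+1)$ to the series. Density zero follows from Kronecker's lemma.
\end{proof}

For a $\nu$-H\"older Hessian and $\alpha_t=\eta(t+1)^{-p}$, condition \eqref{eq:steps} reads $1/(2+\nu)<p\le1$.

\begin{remark}[The rate is attained]
Let $f(x)=Lx^2/2$ on $\R$, let $\alpha_t=\eta/\sqrt{t+1}$, and put $a_t:=\sum_{j\ge0}(-1)^j\alpha_{t+j}$. Then $a_t+a_{t+1}=\alpha_t$, and convexity of the steps gives $a_t\ge a_{t+1}$. Thus $x_t=(-1)^ta_t$ is a run with $\gamma_t\ge L\eta/(2\sqrt{t+1})$ for every $t$.
\end{remark}

\subsection{Semialgebraic problems}

In this subsection, $\M$ is a compact semialgebraic $C^3$ manifold, $\Ret$ is any ambient return map on $\M$, and $f$ is semialgebraic with locally Lipschitz gradient. Let $r$ and $L$ be given by Proposition~\ref{prop:model}(i), and put $Z:=\{x\in\M:g(x)=0\}$.

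We use two known facts. First, $f(Z)$ is finite, and there are $\theta\in[\frac12,1)$ and $\sigma>0$ such that
\begin{equation}\label{eq:loj}
\dist(f(x),f(Z))^\theta\le K\|g(x)\|_*,\qquad\dist(x,Z)\le K\|g(x)\|_*^\sigma\qquad(x\in\M).
\end{equation}
These are the \L{}ojasiewicz inequalities \cite[Theorem~3.1]{BDL07}, \cite[Section~2.6]{BCR98}, made global by compactness.

Second, $f|_\M$ has a Thom stratification \cite{Loi97}. This is a finite partition of $\M$ into semialgebraic $C^1$ manifolds, on each of which $f$ has constant rank, with the following property. If points $x_j$ of a stratum $X$ tend to a point $y$ of a stratum $Y$, then every limit of the spaces $\ker D(f|_X)(x_j)$ contains $\ker D(f|_Y)(y)$. The former spaces are orthogonal to $g(x_j)$, and the latter equals $T_yY$ when $y\in Z$. Hence $\hat g:=g/\|g\|_*$ satisfies
\begin{equation}\label{eq:thom}
P_{T_yY}\,\hat g(x)\to0\qquad\text{as }x\to y\in Y\cap Z,\quad x\in\M\setminus Z .
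\end{equation}
For ellipsoidal norms, this limits the motion along $Z$. The use of polynomially thin neighborhoods of strata in the next proof follows \cite{LS25,CS26}.

\begin{lemma}[Slow drift near the stationary set]\label{lem:drift}
Let the norm be ellipsoidal, and let $S\subset Z$ be compact and semialgebraic. There are $K,\beta>0$ such that the following holds for all small $\delta>0$. If a block $x_a,\dots,x_b$ of a run satisfies $\dist(x_t,S)\le\delta$ and $\alpha_t\le\delta$ for $a\le t\le b$, and $\sum_{t=a}^{b-1}\alpha_t\le1$, then $|x_b-x_a|\le K\delta^\beta$.
\end{lemma}

\begin{proof}
The operators $M_x:=P_x\mathcal B^{-1}P_x+(\mathrm{Id}-P_x)$ are uniformly positive definite and Lipschitz in $x\in\M$. By \eqref{eq:m4},
\begin{equation}\label{eq:expand}
x_{t+1}-x_t=-\alpha_tM_{x_t}\hat g(x_t)+O(\alpha_t^2).
\end{equation}
We use induction on $\dim S$. If $S$ is finite, steps of length $O(\delta)$ keep the block within $\delta$ of a single point of $S$.

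\emph{Step 1: Choice of scales.} Let $\dim S\ge1$. Choose a compact semialgebraic set $S'\subset S$ of smaller dimension such that $S\setminus S'$ is a $C^1$ manifold, each of whose components lies in one stratum. Let $\Pi_y$ be its tangent projector at $y$, and let $\dist(\cdot,\emptyset)=\infty$. The set $S_\rho:=\{y\in S:\dist(y,S')\ge\rho\}$ is compact for $\rho>0$. By \eqref{eq:thom} and the $C^1$ property, there is therefore an $R>0$ such that
\begin{equation}\label{eq:scales}
|\Pi_y\hat g(x)|\le\rho,\qquad|(\mathrm{Id}-\Pi_y)(y'-y)|\le\rho|y'-y|
\end{equation}
for all $y\in S_\rho$ and all $x\in\M\setminus Z$ and $y'\in S$ within distance $2R$ of $y$. The supremum of the admissible $R\le1$ is a positive semialgebraic function of $\rho$, so it exceeds a power of $\rho$ near $0$ \cite[Section~2.6]{BCR98}. We may thus take $R=\rho^q$ for a fixed $q\ge1$ and all small $\rho$. Given $\delta$, define $\rho$ by $\delta=\rho R=\rho^{q+1}$.

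\emph{Step 2: Speed away from $S'$.} Suppose that $\dist(x_i,S')\ge2\rho$, and that $j>i$ is the first index in the block for which $w:=x_j-x_i$ satisfies $|w|\ge R/2$. We claim that
\begin{equation}\label{eq:speed}
|x_j-x_i|\le K_0\,\rho\sum_{t=i}^{j-1}\alpha_t ,
\end{equation}
where $K_0$ is independent of $\rho$. Choose $y,y'\in S$ within $\delta$ of $x_i$ and $x_j$, respectively. For small $\rho$, we have $y\in S_\rho$, $|y'-y|\le2R$, and $|x_t-y|\le R$ for $i\le t<j$. For these $t$, $M_y^{-1}M_{x_t}=\mathrm{Id}+O(R)$. Hence \eqref{eq:expand} and \eqref{eq:scales} give
\[
|\Pi_yM_y^{-1}w|\le K\rho\sum_{t=i}^{j-1}\alpha_t,\qquad|(\mathrm{Id}-\Pi_y)w|\le2\delta+2\rho R\le8\rho|w| .
\]
It follows that
\[
K^{-1}|w|^2\le\langle w,M_y^{-1}w\rangle\le|w|\,|\Pi_yM_y^{-1}w|+K\rho|w|^2 ,
\]
which proves \eqref{eq:speed} for small $\rho$.

\emph{Step 3: Conclusion.} Let $i$ be the first index in the block with $\dist(x_i,S')>(K_0+2)\rho$, if there is one. Apply Step~2 from $i$, then from the resulting index $j$, and so on. The steps sum to at most $1$. By \eqref{eq:speed}, each new starting point is therefore within $K_0\rho$ of $x_i$, so Step~2 applies to it again. Hence $|x_b-x_i|\le K_0\rho+R/2$.

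The iterates before $i$, or all iterates if there is no such $i$, lie within $(K_0+2)\rho$ of $S'$. By induction, their displacement is $O(\rho^{\beta'})$ for some $\beta'>0$. The step joining the two parts has length $O(\delta)$. The claim follows with $\beta=\min\{\beta',1\}/(q+1)$.
\end{proof}

\begin{theorem}[Last-iterate rates and convergence of the iterates]\label{thm:tame}
In the setting of this subsection, consider a run of \eqref{eq:mcsd} with $\alpha_t=\eta(t+t_0)^{-p}$, where $0<p\le1$, $t_0\ge1$, and $\alpha_0\le r$.
\begin{enumerate}
\item[\textup{(i)}] For every norm, there is an $f_*\in f(Z)$ such that, for large $T$,
\[
f(x_T)-f_*=O(T^{-p/\theta}),\qquad\|g(x_T)\|_*=O(T^{-p/(2\theta)}),\qquad\min_{T/2\le t\le T}\|g(x_t)\|_*\le2L\alpha_T .
\]
For $p=1$, the last iterate thus has gradient $o(1/\sqrt T)$, and the best iterate has gradient $O(1/T)$.
\item[\textup{(ii)}] If the norm is ellipsoidal, there is a $\beta>0$, independent of the steps, with the following property. For $p>1/(1+\beta)$, and in particular for $p=1$, the iterates converge to some $x_*\in Z$, and $|x_T-x_*|=O(T^{1-p(1+\beta)})$.
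\end{enumerate}
\end{theorem}

\begin{proof}
Call $t$ \emph{flat} if $\gamma_t\le L\alpha_t$, and \emph{steep} otherwise. By \eqref{eq:descent}, a steep step lowers $f$ by at least $\alpha_t\gamma_t/2$, and no step raises $f$ by more than $L\alpha_t^2/2$.

\emph{Step 1: The values converge.} Let $c\notin f(Z)$. The gradient is bounded away from zero where $f$ is near $c$. For large $t$, the inequality $f_t\le c$ therefore implies $f_{t+1}\le c$. As $f(Z)$ is finite, $(f_t)$ has a limit $f_*$. This limit lies in $f(Z)$, since otherwise $\sum_t\alpha_t=\infty$ would force $f_t\to-\infty$. Put $h_t:=f_t-f_*$. By \eqref{eq:loj}, $|h_t|^\theta\le K_1\gamma_t$ for large $t$. In particular, $h_t=O(\alpha_t^{1/\theta})$ at flat indices.

\emph{Step 2: Flat indices are frequent.} Let $\varphi(h):=\operatorname{sign}(h)|h|^{1-\theta}$. At a large steep index, $\gamma_{t+1}\le2\gamma_t$, so $|h|^\theta\le2K_1\gamma_t$ for all $h\in[h_{t+1},h_t]$. Thus
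\[
\varphi(h_t)-\varphi(h_{t+1})=(1-\theta)\int_{h_{t+1}}^{h_t}|h|^{-\theta}dh\ge\frac{1-\theta}{4K_1}\,\alpha_t .
\]
We have $\varphi(h_t)\to0$, while $\sum_{T/2\le t\le T}\alpha_t$ is bounded away from zero. Hence $[T/2,T]$ contains a flat index for large $T$. The last such index $i$ satisfies $\gamma_i\le L\alpha_i\le2L\alpha_T$, and $h_T\le h_i+L\alpha_i^2/2$. The first flat index $j\ge T$ satisfies $h_T\ge h_j$. Since $1/\theta\le2$, we conclude that $h_T=O(\alpha_T^{1/\theta})$.

\emph{Step 3: The last gradient.} If $\gamma_T\le2L\alpha_T$, the claimed bound holds. Otherwise, let $b$ be the first index with $L\sum_{t=T}^{b-1}\alpha_t>\gamma_T/2$. By \eqref{eq:m2}, all indices $T\le t<b$ are steep, with $\gamma_t\ge\gamma_T/2$. Hence $\gamma_T^2/(8L)\le h_T-h_b=O(\alpha_T^{1/\theta})$. This proves (i).

\emph{Step 4: The iterates.} By (i) and \eqref{eq:loj}, $\dist(x_t,Z)=O(\alpha_t^{\sigma'})$, where $\sigma':=\min\{1,\sigma/(2\theta)\}$. For large $T$, split the steps with $t\ge T$ into consecutive blocks whose lengths $\alpha_t$ sum to a number in $[\frac12,1]$. Apply Lemma~\ref{lem:drift} with $S=Z$. It gives a $\beta>0$ such that a block starting at index $a$ stays within $K\alpha_a^\beta$ of $x_a$. For every block except the first, $\alpha_a^\beta$ is at most twice the sum of $\alpha_t^{1+\beta}$ over the preceding block. Therefore
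\[
\sup_{t\ge T}|x_t-x_T|\le K\Bigl(\alpha_T^\beta+\sum_{t\ge T}\alpha_t^{1+\beta}\Bigr)=O(T^{1-p(1+\beta)}).
\]
The iterates form a Cauchy sequence, and their limit lies in $Z$ by (i).
\end{proof}

\subsection{The hybrid method on closed sets}

\begin{theorem}[B-stationary accumulation with prescribed steps]\label{thm:closed}
Let $C$ be nonempty and closed, let $f\in C^{2,\omega}$, and let $(\alpha_t)$ be nonincreasing and satisfy \eqref{eq:steps}. For every norm and every safe region with return maps, Algorithm~\ref{alg:hybrid} is well defined. Along every bounded run, $f(x_t)$ converges and all accumulation points are B-stationary.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cited}, each PGD step terminates and lowers $f$.

\emph{Step 1: The values converge.} The intersection of $\Omega$ with the closure of the run is compact. Write it as a finite union of compact sets, each inside a neighborhood from Definition~\ref{def:safe}, and apply Proposition~\ref{prop:model}(i) to each of them. Since $\alpha_t\to0$, every late smooth step stays where $C$ is a manifold and satisfies \eqref{eq:m1}--\eqref{eq:m4} with common constants. The proof of \eqref{eq:main} uses these inequalities only for the steps from $a$ to $b-1$. If $a$ is large and all these steps are smooth, we thus have $f_b\le f_a+\Theta_a$, with $\Theta_a$ as in \eqref{eq:tail}.

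Otherwise, let $i$ and $j$ be the first and last fallback indices in $[a,b)$. Fallback outputs have nonincreasing values, so
\[
f_b\le f_{j+1}+\Theta_a\le f_{i+1}+\Theta_a\le f_i+\Theta_a\le f_a+2\Theta_a .
\]
As $(f_t)$ is bounded and $\Theta_a\to0$, the values converge.

\emph{Step 2: Contradiction.} Suppose that an accumulation point $\bar x$ is not B-stationary. Take $\epsilon$ and $U$ from Lemma~\ref{lem:cited}, and let $2\rho$ be the radius of $U$. A fallback step from $U$ lowers $f$ by at least $\epsilon$. By Step~1, all late steps from $U$ are therefore smooth. Each of them lowers $f$ by at least $\epsilon\alpha_t/2$ and has length at most $K\alpha_t$. Since $\sum_t\alpha_t=\infty$, the run leaves $U$ after every late visit. When such a visit starts within $\rho$ of $\bar x$, the value falls by at least $\epsilon\rho/(2K)$ by the time of exit. This happens infinitely often, contradicting Step~1.
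\end{proof}

\section{Sharpness of the conditions}

This section shows that the step-size condition, the additional smoothness, and the restriction on the norm in Theorem~\ref{thm:tame}(ii) cannot be dropped. On $\M=\E$ we use $\Ret_x(u)=x+u$. The first construction lets the method climb an arc of critical points of the kind found by Whitney \cite{Whi35}. For related pathologies of the subgradient method, see \cite{Rio22}.

\begin{theorem}[Necessity of the summability condition]\label{thm:necessary}
There is an absolute constant $n_0$ with the following property. Let $\omega$ be a modulus, and let $\alpha_t\downarrow0$ satisfy $\sum_t\alpha_t^2\omega(\alpha_t)=\infty$. For every norm on a space $\E$ of dimension at least $n_0$, there are a compactly supported $f\in C^{2,\omega}$ and a bounded run of \eqref{eq:mcsd} on $\E$ with a nonstationary accumulation point. Such a run also occurs on a compact $C^\infty$ hypersurface of $\E\times\R$, with the projection return map.
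\end{theorem}

\begin{proof}
\emph{Step 1: A critical arc.} The function $\psi(\tau):=\tau^2\omega(\tau)$ is an increasing bijection of $[0,\infty)$, and $\psi(\lambda\tau)\le\lambda^3\psi(\tau)$ for $\lambda\ge1$. The function $h:=(\psi^{-1})^2$ is increasing, and $h(\tau)/\tau=1/\omega(\psi^{-1}(\tau))$ is nonincreasing. Hence $h$ is subadditive, and $d(a,b):=h(|a-b|)$ is a metric on $[0,1]$. Its balls of radius $\rho$ are intervals of half-length $\psi(\sqrt\rho)$, intersected with $[0,1]$. Since $2^{3/2}<3$, each ball is covered by three balls of half the radius.

Assouad's theorem \cite{Ass83} states that the square root of a doubling metric has a bi-Lipschitz embedding in $\R^m$, with $m$ depending only on the doubling constant. Let $n_0=m+2$, and then enlarge $m$ to $\dim\E-2$. We obtain a curve $c:[0,1]\to\R^m$ with
\begin{equation}\label{eq:snow}
K^{-1}|a-b|\le\psi\bigl(|c(a)-c(b)|\bigr)\le K|a-b| .
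\end{equation}
By the Whitney--Glaeser extension theorem \cite{Gla58}, a function $W$ on a compact subset of $\R^m$ with $|W(\xi)-W(\xi')|\le K\psi(|\xi-\xi'|)$ has a $C^{2,\omega}$ extension whose first and second derivatives vanish on that subset. Thus some $W\in C^{2,\omega}(\R^m)$ satisfies $W(c(a))=a$ and $\nabla W(c(a))=0$ for all $a\in[0,1]$.

\emph{Step 2: A route for each lap.} Choose linear coordinates $(\xi,u,v)\in\R^m\times\R\times\R$ on $\E$ such that the vector $e=(0,1,0)$ has norm one and the functional $u$ has dual norm one. Then $e\in\LMO(-\nabla u)$. Let $\phi$ be smooth, with $\phi=1$ on $(-\infty,0]$, $\phi'<0$ on $(0,1)$, and $\phi=0$ on $[1,\infty)$. Put $F:=W(\xi)\phi(u)$.

Lap $j=0,1,\dots$ starts at $(c(1),u_j,2^{-j})$, where $u_0=1$ and $u_j\ge1$. Its route $\Gamma_j(a)$, $a\ge0$, has $v=2^{-j}(1-\min\{a,3\}/6)$ and
\[
(\xi,u)=\begin{cases}
(c(1-a),\,u_j),&0\le a\le1,\\
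(c(0),\,(2-a)u_j),&1\le a\le2,\\
(c(a-2),\,0),&2\le a\le3,\\
(c(1),\,a-3),&a\ge3 .
\end{cases}
\]
Along the route, $\nabla F=0$ except for $3<a<4$, where $\nabla F=\phi'(u)\nabla u$.

\emph{Step 3: The iterates.} Start at $x_0=\Gamma_0(0)$. Given $x_t$ on $\Gamma_j$, let $x_{t+1}$ be the first later point of the route with $\|x_{t+1}-x_t\|=\alpha_t$. It exists because the route is continuous and unbounded. The lap ends at the first iterate with $a\ge4$, and this iterate starts the next lap.

By \eqref{eq:snow}, $\psi(\|\Gamma_j(a)-\Gamma_j(b)\|)\le K|a-b|$ for $a,b\in[0,3]$. A step on this part therefore advances $a$ by at least $\psi(\alpha_t)/K$. For $a\ge3$, we have $x_{t+1}=x_t+\alpha_te$. Since $\sum_t\psi(\alpha_t)=\infty$, and hence $\sum_t\alpha_t=\infty$, every lap is finite.

The first iterate of a lap with $a\ge3$ lies within $2\alpha_t$ of $\Gamma_j(3)$, where $\alpha_t$ is the step that produces it. Thus $u_{j+1}\le1+2\alpha_0$, the sequence is bounded, and it accumulates at $\bar x:=(c(1),\frac12,0)$ through iterates with $3<a<4$. The iterates are distinct, and their $v$-coordinates are positive and tend to zero. Hence each $x_t$ has a neighborhood containing no other iterate.

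\emph{Step 4: Steering.} Let $s_t:=(x_{t+1}-x_t)/\alpha_t$. If $\nabla F(x_t)\ne0$, then $s_t=e\in\LMO(\nabla F(x_t))$, and we put $b_t:=0$. Otherwise, choose $w_t\ne0$ with $s_t\in\LMO(w_t)$. Let $b_t$ be a smooth function supported in a ball about $x_t$, of radius at most $1$, that contains no other iterate. Require $\nabla b_t(x_t)$ to be a positive multiple of $w_t$, and scale $b_t$ so that its $C^3$ norm is at most $2^{-t}$.

Let $\chi$ be a smooth cutoff equal to $1$ on a ball containing the sequence in its interior, and set $f:=\chi F+\sum_tb_t$. Then $f\in C^{2,\omega}$, $\nabla f(x_t)\ne0$, and $s_t\in\LMO(\nabla f(x_t))$ for all $t$. So $(x_t)$ is a run. By continuity, $\|\nabla f(\bar x)\|_*=|\phi'(\frac12)|>0$.

Finally, give $\E\times\R$ the norm $(\|x\|^2+\lambda^2)^{1/2}$, and extend $f$ independently of $\lambda$. Take a compact smooth hypersurface containing a ball of $\E\times\{0\}$ about the origin. After a sufficiently large dilation of the hypersurface, $(x_t,0)$ is a run on it.
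\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:necessary} together give the equivalence stated in the abstract. For $\alpha_t=\eta/\sqrt{t+1}$ and a non-Dini modulus, we obtain a $C^2$ problem that meets every hypothesis of \cite[Theorem~4.4]{YL26} and on which $g(x_t)\not\to0$. Under those hypotheses, the logarithm is also unavoidable.

\begin{proposition}[Logarithmic loss under a Lipschitz gradient]\label{prop:log}
For any positive steps, let $A_t:=\sum_{j<t}\alpha_j$, $\Sigma_t:=1+\sum_{j<t}\alpha_j^2$, and
\[
\epsilon_T:=\min\Bigl\{1,\ \min_{1\le t\le T}\frac{\Sigma_t}{4A_t}\Bigr\}.
\]
For each $T\ge1$, some $f:\R\to\R$ with $1$-Lipschitz derivative and $f(0)-\inf f\le1$ satisfies $|f'(x_t)|=\epsilon_T$ for all $t\le T$, along \eqref{eq:mcsd} with the norm $|\cdot|$ and $x_0=0$. If $\alpha_t=\eta/\sqrt{t+1}$, then $\epsilon_T\ge K^{-1}\log T/\sqrt T$. No step sequence gives $\epsilon_T=O(\sqrt{\log T/T})$.
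\end{proposition}

\begin{proof}
Let $f(0)=0$ and $f'(x)=-\epsilon_T+\dist(x,(-\infty,0]\cup\{A_1,\dots,A_T\})$. For $t\le T$, we have $x_t=A_t$ and $f(x_t)=-\epsilon_TA_t+(\Sigma_t-1)/4\ge-1/4$. The function is coercive, and each local minimum has a value $f(x_t)-\epsilon_T^2/2$ with $t\le T$. Hence $\inf f\ge-3/4$.

For $\alpha_t=\eta/\sqrt{t+1}$, we have $\Sigma_t/A_t\ge K^{-1}(2+\log t)/\sqrt t$, and this lower bound decreases in $t$. For general steps, put $b_j:=\alpha_j/\Sigma_{j+1}$. Then $1/\epsilon_T\le1+4\sum_{j<T}b_j$ and $\sum_jb_j^2\le\sum_j(\Sigma_j^{-1}-\Sigma_{j+1}^{-1})\le1$. Hardy's inequality gives $\sum_T(T\epsilon_T)^{-2}<\infty$, whereas $\sum_{T\ge2}1/(T\log T)=\infty$.
\end{proof}

The last two examples share one mechanism. Near a degenerate stationary set, sign descent can follow a helix that advances by order $\alpha_t$ per step.

\begin{proposition}[Helical runs]\label{prop:helix}
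\textup{(i)} Let $\alpha_t=\eta(t+1)^{-p}$ with $0<p\le1/3$. On $\R^3$ with the $\ell_\infty$ norm, there are a $C^\infty$ function, bounded together with each of its derivatives, and a run with $\limsup_t\gamma_t>0$.

\textup{(ii)} On the torus $\{z\in\mathbb C^3:|z_1|=|z_2|=|z_3|=1\}$, with the norm $\max_i|z_i|$ and the projection return map, there is a polynomial objective with the following property. For $0<p\le1$, $\eta>0$, and large $t_0$, some run with $\alpha_t=\eta(t+t_0)^{-p}$ does not converge.
\end{proposition}

\begin{proof}
Let $\mathbf 1=(1,1,1)$, let $J$ be the projector onto $\mathbf 1^\perp$, and let $\ell(x)$ be the mean of the coordinates of $x\in\R^3$. With indices modulo $3$, put
\[
s^j:=\mathbf 1-2e_j,\qquad q_j:=\tfrac23(e_j-e_{j+2}),\qquad Q(x):=\tfrac12\sum_i(Jx)_i^3-\tfrac16\sum_i(x_i-x_{i+1})^3 .
\]
Direct computation gives $Q=Q\circ J$, $|q_j|<1$, $q_1+q_2+q_3=0$, and
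\[
Js^j=q_{j+1}-q_j,\qquad\ell(s^j)=\tfrac13,\qquad\nabla Q(q_j)=\tfrac49(3e_j-\mathbf 1).
\]
By homogeneity, there is a $\kappa\in(0,1)$ such that, for $a>0$,
\begin{equation}\label{eq:cone}
|Jx-aq_j|\le\kappa a\quad\Longrightarrow\quad\partial_jQ(x)\ge a^2/3,\qquad\partial_iQ(x)\le-a^2/3\quad(i\ne j).
\end{equation}

\emph{Part (i).} We start with the function $-\tanh\ell$, for which the LMO output is $\mathbf 1$, and successively add functions supported in disjoint slabs $\{\ell_0\le\ell\le\ell_1\}$. To place the next one, take a large time $T$ after the run has passed all earlier slabs. Put $a:=\alpha_T$, and translate coordinates so that $\ell(x_T)=0$ and $Jx_T=aq_1$. Let $\mu:=\kappa\eta^3/50$ and $\Lambda:=\mu/a^2$.

Choose smooth functions $\zeta,\chi:\R\to[0,1]$ with derivative bounds independent of $T$. Require $\zeta$ to be supported in $[0,3]$ and equal to $1$ on $[1,2]$. Require $\chi$ to be supported in $[1,\Lambda+2]$ and equal to $1$ on $[2,\Lambda+1]$. Define $V$ by $V(0)=0$ and
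\[
V'=\tfrac{a^2}2\chi-c\bigl(\zeta+\zeta(\cdot-\Lambda)\bigr),\qquad c:=\frac{a^2\int\chi}{4\int\zeta}.
\]
Then $V$ is supported in $[0,\Lambda+3]$, and $\mu/13\le c\le\mu$ for large $T$. Let $\widetilde Q$ be $Q$ times a fixed smooth cutoff in $Jx$ that equals $1$ for $|Jx|\le1$. Add $V(\ell)+\chi(\ell)\widetilde Q$ to the objective. This function and its derivatives have bounds independent of $T$. It does not affect earlier iterates, because $\ell$ increases along the run.

Suppose that $|Jx_t-aq_j|\le\kappa a$. There are three cases.
\begin{itemize}
\item If $\ell(x_t)\notin[1,\Lambda+2]$, all partial derivatives are negative, so $s_t=\mathbf 1$.
\item If $\ell(x_t)\in[1,2]\cup[\Lambda+1,\Lambda+2]$, all partial derivatives are at most $-c/3+O(a^2)$. Thus $s_t=\mathbf 1$ and $\gamma_t\ge c/2$.
\item If $\ell(x_t)\in(2,\Lambda+1)$, then \eqref{eq:cone} gives $\partial_if(x_t)\le a^2/6-a^2/3<0$ for $i\ne j$. We can therefore take $s_t\in\{\mathbf 1,s^j\}$.
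\end{itemize}
A step along $\mathbf 1$ does not change $Jx_t$. After a step along $s^j$, we replace $j$ by $j+1$, and the error $Jx_t-aq_j$ changes by $(\alpha_t-a)(q_{j+1}-q_j)$. Since the steps are monotone, summation by parts bounds the accumulated error by $2(a-\alpha_t)$. For $T\le t\le(1+\kappa/2)T$, we have $\alpha_t\ge(1-\kappa/2)a$. By induction, the error stays at most $\kappa a$ throughout this period.

During this period, $\ell$ increases by at least $\kappa Ta/12$. Since $p\le1/3$, we have $Ta^3\ge\eta^3/2$, so the increase exceeds $\Lambda+3$ for large $T$. The run therefore crosses the slab, and one of its iterates has $\ell(x_t)\in[1,2]$ and $\gamma_t\ge\mu/26$. Repeating the construction proves (i).

\emph{Part (ii).} Write $z_i=e^{\mathrm i\vartheta_i}$. The cubic $Q$ is a polynomial in $x_1-x_2$ and $x_2-x_3$. Replace these arguments by $\sin(\vartheta_1-\vartheta_2)$ and $\sin(\vartheta_2-\vartheta_3)$. This defines a real polynomial $f$ in the coordinates of $z$, with $\nabla_\vartheta f=\nabla Q(\vartheta)+O(|J\vartheta|^4)$. When no partial derivative vanishes, \eqref{eq:mcsd} reads $\vartheta\leftarrow\vartheta-a_t\operatorname{sign}(\nabla_\vartheta f)$, where $a_t:=\arctan\alpha_t$.

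For large $t_0$, the differences $d_t:=a_{t-1}-a_t$ decrease, and $d_{t+1}\le\kappa a_t$. Put
\[
\vartheta^t:=a_tq_t-\sum_{j>t}d_jq_j+\tfrac13\Bigl(\sum_{j<t}a_j\Bigr)\mathbf 1 .
\]
Then $\vartheta^{t+1}-\vartheta^t=a_ts^t$. Sums of consecutive $q_j$ have norm at most $1$, so summation by parts gives $|J\vartheta^t-a_tq_t|\le d_{t+1}\le\kappa a_t$. For large $t_0$, \eqref{eq:cone} then yields $-\operatorname{sign}\nabla_\vartheta f(\vartheta^t)=s^t$. Thus $(\vartheta^t)$ is a run. Since $a_t\to0$ and $\sum_ta_t=\infty$, it accumulates at the whole circle $\{z_1=z_2=z_3\}$.
\end{proof}

\section{Concluding remarks}

The last iterate of MCSD is governed by the series $\sum_t\alpha_t^2\omega(\alpha_t)$. Square summability is not needed, and for the schedule $\eta/\sqrt{t+1}$ the dividing line is Dini continuity of the Hessian. On semialgebraic problems, harmonic steps give a last-iterate rate that is polynomially better than the general best-iterate bound.

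Three questions are left open. First, the rates in Theorem~\ref{thm:tame} are asymptotic, and we have not determined the full range of $p$ for which ellipsoidal norms guarantee convergence of the iterates. Second, Proposition~\ref{prop:helix}(i) uses the $\ell_\infty$ norm, so higher smoothness might still lower the threshold $1/3$ for the Euclidean norm. Third, Theorem~\ref{thm:closed} assumes a bounded run. This is automatic on the spectral-norm sphere, but it is not required by the line-search result \cite[Theorem~4.9]{YL26}.

\end{document}
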